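\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\apxh}{\textsf{APX}-hard}
\newcommand{\wah}{\textsf{W[1]}-hard}
\newcommand{\esp}{\textsc{ESP-DAG}}
\newcommand{\sbesp}{\textsc{SB-ESBP-DAG}}
\newcommand{\dmcut}{\textsc{DM-$s$-$t$-Cut}}
\newcommand{\vc}{\textsc{Vertex Cover}}
\newcommand{\En}{\mathsf{En}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\probdef}[3]{%
\begin{center}
\begin{tabular}{|l p{0.78\textwidth}|}\hline
\multicolumn{2}{|l|}{#1}\\ \hline
\textbf{Input:} & #2\\
\textbf{Question:} & #3\\ \hline
\end{tabular}
\end{center}}

\begin{document}

\title{A Short Proof of the Complexity Dichotomy for Energy-Saving Partition of DAG Tasks}
\author{Claude}
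\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of placing the tasks of a directed acyclic graph (DAG) on~$k$ machines at minimum energy, where an output is sent once to each other machine that needs it. Liu, Chen, and Yang proved that the problem is {\nph} for every $k\geq 3$ and reduces in linear time to directed minimum cut for $k=2$. We give short proofs of both statements. Our hardness proof starts from {\vc} and needs only unit transfer costs, which answers a question of theirs. Finally, we show that unit transfer costs also suffice for hardness with two machines when the number of tasks on one of them is bounded.
\end{abstract}

\section{Introduction}

A computation that is spread over heterogeneous machines spends energy in two ways. Running a task costs an amount that depends on the machine, and moving its output to another machine costs an amount that depends on the output. Liu, Chen, and Yang~\cite{LCY} determined for which numbers of machines the total can be minimized efficiently. The purpose of this paper is to give a simpler proof of their dichotomy.

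We begin with the model. Write $[k]=\{1,\dots,k\}$ for the set of machines. The \emph{tasks} are the vertices of a DAG~$G$, and an arc $(v,u)$ says that~$u$ uses the output of~$v$. Let $N^+[v]$ consist of~$v$ and its outneighbors. Running~$v$ on machine~$i$ costs $p(v,i)$. In addition, we pay~$q(v)$ for each machine, other than that of~$v$, which runs an outneighbor of~$v$. Under an assignment $f\colon V(G)\to[k]$ there are $\abs{f(N^+[v])}-1$ such machines, so the \emph{energy} of~$f$ is
\begin{equation}\label{eq-energy}
\En(f)=\sum_{v\in V(G)}p(v,f(v))+\sum_{v\in V(G)}q(v)\cdot\bigl(\abs{f(N^+[v])}-1\bigr).
\end{equation}
The second sum is the quantity $\mathsf{Tran}_G(f,q)$ of~\cite{LCY}. This leads to the \textsc{Energy-Saving Partition of DAG} problem.

\probdef{\esp}
{A DAG~$G$, costs $p\colon V(G)\times[k]\to\mathbb{R}_{\geq 0}$ and $q\colon V(G)\to\mathbb{R}_{\geq 0}$, and a budget $r\geq 0$.}
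{Does some $f\colon V(G)\to[k]$ satisfy $\En(f)\leq r$?}

In the size-bounded variant {\sbesp}, we have $k=2$, the input also contains an integer~$\ell$, and at most~$\ell$ tasks may be placed on machine~$1$. In complexity statements the input numbers are rational, and linear time means a linear number of elementary and arithmetic operations.

\paragraph{Our Main Contributions}
We prove both halves of the dichotomy \cite[Theorems~1 and~2]{LCY}.

First, {\esp} is {\nph} for every $k\geq 3$ (Theorem~\ref{thm-hard}). The proof in~\cite{LCY} uses infinite transfer costs and rests on the hardness of \textsc{Multiway Cut} with a fixed number of terminals. Ours needs neither. The DAG is the incidence graph of a $3$-colored graph, and one observation about a single edge turns the energy into the objective of {\vc}. As all transfer costs equal~$1$, this settles the case of constant~$q$, left open in~\cite{LCY}.

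Second, {\esp} with $k=2$ reduces in linear time to directed minimum cut (Theorem~\ref{thm-two}). The proof in~\cite{LCY} sorts the vertices of a network into ten classes and goes through eight claims. We use a network in which each $s$-$t$ path visits exactly one task, and this property replaces the case analysis.

As a complement, we show that {\sbesp} is {\nph}, and {\wah} with respect to~$\ell$, already for constant~$q$ (Theorem~\ref{thm-bounded}). This answers the other question of~\cite{LCY}.

\section{Related Works}

The closest work is~\cite{LCY}, which contains the only earlier proof of the dichotomy that we know of. The second sum in~\eqref{eq-energy} is the \emph{connectivity metric} of the hypergraph with hyperedges~$N^+[v]$. This view of communication in a DAG is described by Papp, Anegg, and Yzelman~\cite[Section~3.2]{PAY}, who study partitions under balance constraints.

For two machines, the tools are classical. Stone~\cite{Stone} encoded execution costs by edges to two terminals, and Lawler~\cite{Lawler} reduced hypergraph cuts to digraph cuts with two auxiliary vertices per hyperedge. The network in~\cite{LCY} is of this kind. We attach the auxiliary vertices to the terminals instead, as in the selection network of Rhys~\cite{Rhys} and in the construction of Kohli, Kumar, and Torr~\cite{KKT} for the $P^n$ Potts model. We claim no novelty for the network itself. What we contribute here is the short verification for {\esp}.

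For three or more machines, the proof in~\cite{LCY} builds on the theorem of Dahlhaus et al.~\cite{DJPSY} on \textsc{Multiway Cut}, which has its own gadget reduction from \textsc{Max Cut}. We keep from~\cite{LCY} the ideas of creating a task for each edge and of pinning tasks by large execution costs. {\vc} has been used before as a source of hardness for vertex multiway cuts~\cite{GVY}, and the three pairs $\{1,2\},\{2,3\},\{3,1\}$ in our reduction are familiar from fractional solutions of \textsc{Multiway Cut}~\cite{CKR}. The subdivision in Lemma~\ref{lem-vc} is due to Poljak~\cite{Poljak}. Theorem~\ref{thm-bounded} adapts the known device of selecting many edges with few endpoints; see Marx~\cite{Marx} and \cite[Theorem~4.1]{PAY}.

\section{Problems Used in Our Proofs}

All undirected graphs are simple. A \emph{vertex cover} is a set of vertices that meets every edge.

\probdef{\vc}
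{A graph~$H$ and an integer~$h$ with $0\leq h\leq\abs{V(H)}$.}
{Does~$H$ have a vertex cover of size at most~$h$?}

This problem is {\nph}~\cite{Karp}, and the dichotomy needs no other hardness result. We use it in the following standard form, whose proof we include.

\begin{lemma}\label{lem-vc}
{\vc} is {\nph} even when the input includes a proper coloring $c\colon V(H)\to[3]$.
\end{lemma}

\begin{proof}
Given a graph~$H_0$ with~$m_0$ edges, form~$H$ by replacing each edge $\{u,v\}$ with a path $u,a,b,v$ through two new vertices. Color the old vertices~$1$, each~$a$ with~$2$, and each~$b$ with~$3$.

A cover of~$H_0$ extends to a cover of~$H$ with one more vertex per path: add~$b$ if~$u$ is in the cover, and add~$a$ otherwise. Conversely, a cover of~$H$ contains~$a$ or~$b$ from each path. Whenever it contains both, replace~$a$ by~$u$. The resulting cover contains exactly one of $a,b$ from each path, and hence contains~$u$ or~$v$. Dropping its~$m_0$ new vertices leaves a cover of~$H_0$. So~$H_0$ has a cover of size at most~$h$ if and only if~$H$ has one of size at most $h+m_0$.
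\end{proof}

A set of arcs \emph{separates}~$s$ from~$t$ if it meets every directed $s$-$t$ path. The next problem is solved in polynomial time by one maximum flow computation~\cite{GT}.

\probdef{\dmcut}
{A digraph with nonnegative arc weights~$w$, vertices~$s$ and~$t$, and a number~$R$.}
{Does some arc set~$F$ of total weight $w(F)\leq R$ separate~$s$ from~$t$?}

If an integer bound is wanted, as in~\cite{LCY}, add an arc $(s,t)$ of weight $\lceil R\rceil-R$ and use the bound~$\lceil R\rceil$.

Section~\ref{sec-bounded} also uses \textsc{Clique}, which asks whether a graph has~$h$ pairwise adjacent vertices. It is {\nph}~\cite{Karp} and {\wah} with respect to~$h$~\cite{DF}.

\section{Energy-Saving Partition of DAG: The Dichotomy}

We start with three or more machines. Each vertex of a $3$-colored graph will either stay on the machine of its color or pay one unit to move to the next machine. Each edge will save one transfer exactly when at least one of its ends moves.

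\begin{theorem}\label{thm-hard}
For every $k\geq 3$, {\esp} is {\nph}, even when $q(x)=1$ for all tasks~$x$.
\end{theorem}

\begin{proof}
Let $(H,c,h)$ be an instance as in Lemma~\ref{lem-vc}, and let $m=\abs{E(H)}$. Colors are read cyclically, so that $3+1$ means~$1$. For an edge~$e$, let~$c(e)$ be the color that neither of its ends has.

The DAG~$G$ has the task set $V(H)\cup E(H)$, with an arc from each edge to each of its two ends. Set $q\equiv 1$, $r=m+h$, and
\[
p(x,i)=
\begin{cases}
0, & \text{if } i=c(x),\\
1, & \text{if } x\in V(H) \text{ and } i=c(x)+1,\\
r+1, & \text{otherwise (in particular, if $i>3$).}
\end{cases}
\]
This takes polynomial time. For $S\subseteq V(H)$, let~$f_S$ place each $v\in S$ on machine $c(v)+1$ and every other task~$x$ on machine~$c(x)$.

Consider an edge $e=\{u,v\}$. By cyclic symmetry, we may assume that $c(u)=1$, $c(v)=2$, and $c(e)=3$. Then
\[
f_S(u)\in\{1,2\},\qquad f_S(v)\in\{2,3\},\qquad f_S(e)=3.
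\]
Thus $N^+[e]=\{u,v,e\}$ occupies at least two machines. It occupies three exactly when $f_S(u)=1$ and $f_S(v)=2$, that is, when $e\cap S=\emptyset$. The tasks in~$V(H)$ have no outneighbors, so~\eqref{eq-energy} gives
\begin{equation}\label{eq-cover}
\En(f_S)=m+\abs{S}+\abs{\{e\in E(H): e\cap S=\emptyset\}}.
\end{equation}

$(\Rightarrow)$ If~$S$ is a vertex cover of size at most~$h$, then $\En(f_S)\leq r$ by~\eqref{eq-cover}.

$(\Leftarrow)$ An assignment of energy at most~$r$ never pays $r+1$, so it equals~$f_S$ for some~$S$. Add to~$S$ one end of each edge that it misses. By~\eqref{eq-cover}, the resulting vertex cover has size at most $r-m=h$.
\end{proof}

Two refinements are noted in~\cite{LCY}: hardness when all costs are~$1$ or~$+\infty$, and hardness of approximation. They are not needed for the dichotomy, but both follow from our reduction, now with constant~$q$.

\begin{corollary}\label{cor-refine}
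Let $k\geq 3$ and $q\equiv 1$. Then {\esp} is {\nph} when~$p$ takes values in $\{0,1\}$, and also when~$p$ takes values in $\{1,+\infty\}$. With~$p$ unrestricted, minimizing the energy is {\apxh}.
\end{corollary}

\begin{proof}
Take the instance above and fix $\beta\in\{1,+\infty\}$. Make the old tasks free to run. For each old task~$x$ and each $j\in[r+1]$, add a task~$x_j$ and the arc $(x_j,x)$. Running~$x_j$ on machine~$i$ costs~$\beta$ if the old cost satisfies $p(x,i)\geq j$, and costs~$0$ otherwise. Suppose that~$x$ is on machine~$i$. If $p(x,i)<j$, then~$x_j$ can join~$x$ for free. Otherwise~$x_j$ contributes at least~$1$ on every machine, and exactly~$1$ on machine~$c(x)$. These contributions sum to $p(x,i)$, so the minimum energy is unchanged. The choice $\beta=1$ gives the values $\{0,1\}$. For $\{1,+\infty\}$, choose $\beta=+\infty$, add~$1$ to all execution costs, and add the number of tasks to the budget.

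For the last statement, we use that finding a minimum vertex cover in a cubic graph~$H_0$ is {\apxh}~\cite{AK}. Let~$H_0$ have~$m_0$ edges and minimum cover size~$\tau$, so that $m_0\leq 3\tau$. Build~$H$ as in Lemma~\ref{lem-vc} and apply the construction of Theorem~\ref{thm-hard} with $h=\abs{V(H)}$. By the two proofs, the minimum energy is $4m_0+\tau\leq 13\tau$, and any assignment~$f$ yields a cover of~$H_0$ of size at most $\En(f)-4m_0$. (If $\En(f)>r$, take all of~$V(H_0)$.) Hence a $(1+\varepsilon)$-approximation of the energy gives a $(1+13\varepsilon)$-approximate vertex cover.
\end{proof}

We turn to two machines. Think of paying~$q(v)$ for \emph{every} machine that holds the output of~$v$, including its own. This changes the energy only by a constant. To run a task on a machine, we must then buy a fixed list of items: its execution there, and a local copy of each of its inputs and of its output. A cut will choose one of the two lists for each task.

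\begin{theorem}\label{thm-two}
There is a linear-time reduction from {\esp} with $k=2$ to {\dmcut}. In particular, this case is polynomial-time solvable.
\end{theorem}

\begin{proof}
Given $(G,p,q,r)$, let $Q=\sum_{v\in V(G)}q(v)$ and $R=r+Q$. The vertices of the network are~$s$,~$t$, the tasks, and two copies $v_1,v_2$ of each task~$v$. For each task~$v$, add four \emph{outer} arcs with the indicated weights:
\[
s\xrightarrow{\;p(v,1)\;}v,\qquad
s\xrightarrow{\;q(v)\;}v_1,\qquad
v\xrightarrow{\;p(v,2)\;}t,\qquad
v_2\xrightarrow{\;q(v)\;}t.
\]
For each task~$v$ and each $u\in N^+[v]$, add the arcs $(v_1,u)$ and $(u,v_2)$, both of weight $R+1$. The construction takes linear time. An arc set of weight at most~$R$ contains only outer arcs, so we consider only sets~$F$ of outer arcs.

The two lists of a task~$u$ are
\begin{align*}
A_1(u)&=\{(s,u)\}\cup\{(s,v_1): u\in N^+[v]\},\\
A_2(u)&=\{(u,t)\}\cup\{(v_2,t): u\in N^+[v]\}.
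\end{align*}
Every $s$-$t$ path visits exactly one task~$u$. Its only outer arcs are its first arc, from~$A_1(u)$, and its last arc, from~$A_2(u)$, and every such pair of arcs occurs on a path through~$u$. Hence~$F$ separates~$s$ from~$t$ if and only if, for each task~$u$, it contains all of~$A_1(u)$ or all of~$A_2(u)$. Equivalently,~$F$ contains
\[
F_f=\bigcup_{u\in V(G)}A_{f(u)}(u)
\]
for some assignment $f\colon V(G)\to[2]$.

For each task~$v$, the set~$F_f$ contains one outer arc at~$v$, of weight $p(v,f(v))$, and it contains the outer arc at~$v_i$ exactly when $i\in f(N^+[v])$. By~\eqref{eq-energy}, $w(F_f)=\En(f)+Q$. Since weights are nonnegative, a separating set of weight at most~$R$ exists if and only if some assignment has energy at most~$r$.
\end{proof}

If~$G$ has~$n$ tasks and~$m$ arcs, the network has $3n+2$ vertices and $6n+2m$ arcs.

\section{The Size-Bounded Variant with Two Machines}\label{sec-bounded}

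The incidence DAG, with its arcs reversed, also handles {\sbesp}. In \cite[Theorem~5]{LCY}, this problem is shown to be {\nph} with two values of~$p$ and three values of~$q$, by way of a size-bounded cut problem. A direct reduction needs only one value of~$q$.

\begin{theorem}\label{thm-bounded}
{\sbesp} is {\nph}, and {\wah} with respect to~$\ell$, even when $q\equiv 1$ and~$p$ takes two values.
\end{theorem}

\begin{proof}
Let $(H,h)$ be an instance of \textsc{Clique}, and put $m=\abs{E(H)}$ and $\ell=\binom{h}{2}$. We may assume that $h\geq 2$ and $m\geq\ell$. The tasks are $V(H)\cup E(H)$, with an arc from each vertex to each edge containing it. For $v\in V(H)$ and $e\in E(H)$, set
\[
p(v,1)=p(e,2)=h+1,\qquad p(v,2)=p(e,1)=0.
\]
Let $q\equiv 1$ and $r=(h+1)(m-\ell)+h$. The construction takes polynomial time, and~$\ell$ depends only on~$h$.

Suppose that machine~$1$ receives~$a$ vertices and~$b$ edges, where $a+b\leq\ell$. The execution costs sum to $(h+1)(m-b+a)$, which exceeds~$r$ unless $a=0$ and $b=\ell$. In that case they sum to $r-h$, and the transfer costs count the vertices incident to the~$\ell$ chosen edges. So the budget can be met if and only if some $\binom{h}{2}$ edges have at most~$h$ ends in total, that is, if and only if~$H$ has a clique of size~$h$.
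\end{proof}

\section{Conclusion}

We have reproved the dichotomy of Liu, Chen, and Yang by counting the machines that each set~$N^+[v]$ occupies. Both halves can be read in terms of vertex covers. With two machines, a separating set of outer arcs is a vertex cover of the bipartite graph that joins all of~$A_1(u)$ to all of~$A_2(u)$ for each task~$u$. With three machines, the energy expresses vertex cover in tripartite graphs. The two questions raised in the conclusion of~\cite{LCY} are settled along the way: both {\esp} with $k\geq 3$ and {\sbesp} remain {\nph} when~$q$ is constantly~$1$.

\end{document}
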